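# The number of new variables per grid point in optimal monomial quadratizations of semi-discretized PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratization rewrites a polynomial ODE system as a quadratic one by adding variables. For a semi-discretized PDE, a dimension-agnostic quadratization adds the same variables at every grid point. We determine what this uniformity costs for monomial quadratizations of translation-invariant polynomial systems on uniform grids with zero boundary values. The optimal number of new variables per grid point tends to a limit $\rho$. For linearly coupled systems with $n_d$ dependent variables and a fixed stencil, the best dimension-agnostic quadratization uses $O((n_d+\rho)^2)$ variables per grid point, and the exponent 2 cannot be lowered. In one space dimension, for any polynomial coupling, $\rho$ is rational and is attained by a periodic choice of variables. The optimal order on $n$ points is then $\rho n$ plus an eventually periodic function, and both can be computed when the coefficients are rational. In two space dimensions, already for cubic linearly coupled systems, no periodic choice need attain $\rho$, and it is undecidable whether a given dimension-agnostic quadratization does.

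## 1. Introduction

Every polynomial ODE system becomes quadratic after suitable monomials in its states are added as new variables [6]. This lifting is used in model reduction [9], in model learning [14], and in the design of chemical reaction networks [10]; see [12] for a survey. These applications benefit from having few new variables. Minimizing their number is NP-hard [10], but the QBee algorithm [5] finds an optimal monomial quadratization of any single system.

A semi-discretized PDE is an infinite family of systems, one for each grid. Bychkov, Issan, Pogudin and Kramer [4] introduced *dimension-agnostic* quadratizations, which treat a whole family with one rule. They proved that every linearly coupled family has one and gave an algorithm to find it, without a guarantee of optimality [4, Section 5.5]. Olivieri, Pogudin and Kramer [13] list this missing guarantee among their reasons for quadratizing the PDE itself. That is a different optimization problem, since spatial derivatives of the new variables may be used at no cost. We know of no result that compares dimension-agnostic quadratizations with optimal ones, or that describes the optimal ones on large grids. This suggests three questions.

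1. How many variables per grid point can be saved by using different variables at different points?
2. Does an optimal quadratization follow a repeating pattern?
3. Can optimality on all large grids be settled by a finite computation?

We answer them for monomial quadratizations and zero boundary values. The optimal number of new variables per grid point has a limit $\rho$, and there are three main results about it.

First, for linearly coupled families with $n_d$ dependent variables and a fixed stencil, some dimension-agnostic quadratization needs only $O((n_d+\rho)^2)$ variables per point (Theorem 3.1). For some families with a two-point stencil, this is sharp up to logarithmic factors (Theorem 3.2). In particular, the saving in the first question can exceed any constant factor.

Second, in one space dimension a periodic pattern is optimal up to an additive constant, and an algorithm finds it, together with the exact optimal order for every grid (Theorem 4.1). The coupling need not be linear.

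Third, in two space dimensions the answers to the last two questions are negative (Theorem 5.1).

Some of our tools are classical. Periodicity of optimal configurations on a line is known for models with finitely many states per site and finite range [15], and we use the same cycle argument. Our problem is not of that kind a priori, because new variables may have any degree and may involve distant grid points. The main step is to show that optimal ones do not. The link between quadratization and vertex covers is due to Hemery, Fages and Soliman [10]. Encoding computation in planar configurations goes back to the work on Wang tiles [3, 16], and it has been applied to ground-state energy densities in [2, 8, 17].

Section 2 defines $\rho$. Section 3 compares it with dimension-agnostic quadratizations. Sections 4 and 5 treat one and two space dimensions, and Section 6 lists open problems.

## 2. Notation and background

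### 2.1. Notation and definitions

Each node $i\in\mathbb Z^k$ carries states $\mathbf x_i=[x_{i,1},\dots,x_{i,n_d}]^\top$. The *support* of a monomial is the set of nodes whose states occur in it. The *terms* of a polynomial are the monomials that have nonzero coefficient in it. A *stencil* is a finite set $\Sigma\subset\mathbb Z^k$ containing $0$.

**Definition 2.1 (Grid family).** A *grid family* $\mathcal F$ is given by a stencil $\Sigma$ and a vector $\mathbf p$ of complex polynomials, through the equations
$$\dot{\mathbf x}_i=\mathbf p\big((\mathbf x_{i+e})_{e\in\Sigma}\big),\qquad i\in\mathbb Z^k. \tag{2.1}$$
For $\Lambda\subset\mathbb Z^k$, the system $\mathcal F_\Lambda$ consists of the equations with $i\in\Lambda$, with all states outside $\Lambda$ set to zero. For $\Lambda=\{1,\dots,n\}^k$ we write $\mathcal F^{[n]}$.

The coefficients do not depend on $n$, so the mesh width $\Delta\xi$ is treated as a symbolic parameter. The derivative $\dot m$ of a monomial is taken along (2.1). If $m$ is supported in $\Lambda$, its derivative along $\mathcal F_\Lambda$ is obtained by keeping the terms of $\dot m$ that are supported in $\Lambda$. The usual definition of a monomial quadratization therefore takes the following form.

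**Definition 2.2 (Monomial quadratization).** Let $S$ be a set of monomials of degree at least two supported in $\Lambda$. Let $\bar S$ consist of $S$, the states of $\mathcal F_\Lambda$, and $1$. Then $S$ is a *quadratization* of $\mathcal F_\Lambda$ if, for every $m\in\bar S$, every term of $\dot m$ supported in $\Lambda$ is a product of two elements of $\bar S$. Its *order* is $|S|$.

All quadratizations in this paper are monomial. For finite $\Lambda$, we denote the smallest order by $q(\Lambda)$ and call a quadratization of that order *optimal*. For $\mathcal F^{[n]}$ we write $q(n)$.

**Definition 2.3 (Periodic quadratization).** A quadratization of $\mathcal F_{\mathbb Z^k}$ has *period* $P$ if it is a finite union of orbits under translation by $P\mathbb Z^k$. Its *density* is the number of orbits divided by $P^k$.

**Definition 2.4 (Linear coupling and dimension-agnostic quadratization [4, Section 4]).** Polynomial vectors $\mathbf p_0,\dots,\mathbf p_{n_d}$ and square matrices $\mathbf D_1,\dots,\mathbf D_{n_d}$ define the *linearly coupled* system
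$$\dot{\mathbf x}_i=\mathbf p_0(\mathbf x_i)+\sum_{j=1}^{n_d}\mathbf p_j(\mathbf x_i)\sum_{i'}(\mathbf D_j)_{ii'}\,x_{i',j}. \tag{2.2}$$
Let $\mathbf w_1(\mathbf x)$ and $\mathbf w_2(\mathbf x,\tilde{\mathbf x})$ be vectors of $\ell$ and $L$ monomials. They form a *dimension-agnostic quadratization* if, for all matrices of all sizes, (2.2) is quadratized by the entries of $\mathbf w_1(\mathbf x_i)$ for all $i$ together with those of $\mathbf w_2(\mathbf x_i,\mathbf x_{i'})$ for all $i\ne i'$ such that some $(\mathbf D_j)_{ii'}\neq0$.

A grid family is *linearly coupled* if it has the form (2.2) with $(\mathbf D_j)_{i,i+e}=\gamma_j(e)$, where $\gamma_j$ vanishes outside $\Sigma$. If $\gamma_j(e)=0$ for all $e\neq0$, we absorb the $j$th summand into $\mathbf p_0$ and set $\mathbf p_j=0$.

Applied to these infinite matrices, a dimension-agnostic quadratization gives a quadratization of period one, since each condition in Definition 2.2 can be checked in a large box. Its density is at most $\ell+(|\Sigma|-1)L$. We denote the least density obtained in this way by $\rho_{\rm ag}$.

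### 2.2. The optimal density

A divisor of a monomial supported in $\Lambda'$ is also supported in $\Lambda'$. This gives the *restriction property*: if $S$ quadratizes $\mathcal F_\Lambda$ and $\Lambda'\subset\Lambda$, then the elements of $S$ supported in $\Lambda'$ quadratize $\mathcal F_{\Lambda'}$.

**Proposition 2.5.** *For every grid family, the limit $\rho=\lim_{n\to\infty}q(n)/n^k$ exists and is finite. Moreover, $q(\Lambda)\le\rho|\Lambda|$ for every finite $\Lambda$, and every periodic quadratization has density at least $\rho$.*

*Proof.* Restricting a periodic quadratization of density $\delta$ to boxes gives $\limsup q(n)/n^k\le\delta$. One such quadratization consists of all monomials of degree between $2$ and $\deg\mathbf p$ that are supported in a translate of $\Sigma$. Indeed, each term of $\dot m$ is the product of some $m/x$ and a term of $\dot x$.

Now fix a nonempty $\Lambda$ and let $S$ be optimal for $\mathcal F^{[n]}$. The box contains $(1-o(1))n^k$ translates of $\Lambda$, and each supports at least $q(\Lambda)$ elements of $S$. Each element is supported in at most $|\Lambda|$ translates. Hence $q(\Lambda)/|\Lambda|\le\liminf q(n)/n^k$. Taking $\Lambda$ to be a box shows that the limit exists. ∎

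**Example 2.6 (A uniform rule that is optimal).** The traffic model of [4, Section 4] is
$$\dot x_i=x_i+x_i^2(x_i-x_{i-1})/\Delta\xi .$$
It is quadratized there by the $2n-1$ monomials $x_i^2$ and $x_{i-1}x_i$. Conversely, the term $x_i^3$ forces every quadratization to contain a power of $x_i$. If $x_i^s$ is the highest one and $i>1$, the term $x_i^{s+1}x_{i-1}$ of its derivative forces an element with support $\{i-1,i\}$. Thus $q(n)=2n-1$ and $\rho=\rho_{\rm ag}=2$.

**Example 2.7 (Period two beats period one).** Consider $a_t=-a$, $b_t=-b$, $z_t=a^2b_\xi+2ab\,a_\xi$. A forward difference for $b$ and a backward difference for $a$ give
$$\dot z_i=(a_i^2b_{i+1}+a_i^2b_i-2a_{i-1}a_ib_i)/\Delta\xi .$$
The $3n-2$ cubic terms of $\mathcal F^{[n]}$ are the least common multiples of consecutive entries of the list
$$a_1b_1,\quad a_1^2,\quad a_1b_2,\quad a_2b_2,\quad a_2^2,\quad a_2b_3,\quad\dots,\quad a_nb_n,\quad a_n^2 .$$
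Taking every second entry gives a quadratization, and no monomial of degree at least two divides three of the terms. Hence $q(n)=\lceil(3n-2)/2\rceil$ and $\rho=3/2$. Since $\rho_{\rm ag}$ is an integer and $\mathbf w_1=[a^2,ab]^\top$ suffices, $\rho_{\rm ag}=2$.

## 3. The cost of dimension-agnostic quadratization

### 3.1. An upper bound

The bounds on $\ell$ and $L$ in [4] are binomial coefficients in $n_d$ and the degree of the system. The next theorem bounds them by the true optimum, with no dependence on the degree.

**Theorem 3.1.** *Let $\mathcal F$ be a linearly coupled grid family in any space dimension, and put $\theta=1+n_d+|\Sigma|\rho$. Then $\mathcal F$ has a dimension-agnostic quadratization with $\ell,L\le\theta^2$. In particular, $\rho\le\rho_{\rm ag}\le|\Sigma|\,\theta^2$.*

*Proof.* Define derivations of $\mathbb C[\mathbf x]$ by
$$\partial_j=\mathbf p_j^\top\frac{\partial}{\partial\mathbf x}\quad(1\le j\le n_d),\qquad \partial_0=\mathbf p_0^\top\frac{\partial}{\partial\mathbf x}+\sum_{j=1}^{n_d}\gamma_j(0)\,x_j\partial_j .$$
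Along (2.2), with arbitrary matrices, a monomial $\tau$ satisfies
$$\frac{d}{dt}\tau(\mathbf x_i)=(\partial_0\tau)(\mathbf x_i)+\sum_{j=1}^{n_d}(\partial_j\tau)(\mathbf x_i)\Big(\sum_{i'}(\mathbf D_j)_{ii'}x_{i',j}-\gamma_j(0)x_{i,j}\Big). \tag{3.1}$$

Let $S$ be optimal for $\mathcal F_\Sigma$. Write each $m\in\bar S$ as $m=\tau(\mathbf x_0)\,m'$ with $m'$ free of $\mathbf x_0$, and let $T$ be the set of monomials $\tau$ that occur. Then $T$ contains $1,x_1,\dots,x_{n_d}$, and $|T|\le1+n_d+q(\Sigma)\le\theta$ by Proposition 2.5.

We claim that, for $\tau\in T$ and $0\le j\le n_d$, every term $\mu$ of $\partial_j\tau$ is a product of two elements of $T$. Choose $m=\tau(\mathbf x_0)m'\in\bar S$. If $j=0$, put $y=1$. Otherwise $\mathbf p_j\neq0$, so we can put $y=x_{e,j}$ with $e\neq0$ and $\gamma_j(e)\neq0$. By (3.1) for the grid matrices, the monomial $t=\mu(\mathbf x_0)\,y\,m'$ is a term of the first summand in
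$$\dot m=m'\,\frac{d}{dt}\tau(\mathbf x_0)+\tau(\mathbf x_0)\,\dot m'.$$
There are two cases.

- If $t$ is also a term of the second summand, then $\mu=\tau$ or $\mu=\tau x_l$ for some $l$, because $\dot m'$ has degree at most one in $\mathbf x_0$.
- Otherwise $t$ is a term of $\dot m$ supported in $\Sigma$, so it is a product of two elements of $\bar S$. Their parts at node $0$ give the required factorization of $\mu$.

This proves the claim.

Let $\mathbf w_1$ list all products $\tau(\mathbf x)\tau'(\mathbf x)$ and let $\mathbf w_2$ list all products $\tau(\mathbf x)\tau'(\tilde{\mathbf x})$, where $\tau,\tau'\in T$. Fix arbitrary matrices, and write $i\to i'$ if $i=i'$ or some $(\mathbf D_j)_{ii'}\ne0$. The resulting variables, together with the states and $1$, are the monomials $\tau(\mathbf x_i)\tau'(\mathbf x_{i'})$ with $i\to i'$.

By (3.1) and the claim, differentiating the first factor produces terms
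$$\big[\tau_1(\mathbf x_i)\tau'(\mathbf x_{i'})\big]\cdot\big[\tau_2(\mathbf x_i)\,y\big],$$
where $\tau_1,\tau_2\in T$ and $y$ is $1$ or a state at a node $i''$ with $i\to i''$. Both brackets are among our variables. Differentiating the second factor likewise produces $[\tau(\mathbf x_i)\tau_1(\mathbf x_{i'})]\cdot[\tau_2(\mathbf x_{i'})y]$, now with $i'\to i''$. ∎

### 3.2. Sharpness of the exponent

In the next construction, every node starts a chain of new variables that must end in a block of about $M^2$ variables. The chains can move along the grid, so $M$ consecutive nodes can share one block. A uniform rule has to place a block at every node.

**Theorem 3.2.** *For every $M=2^h$ with $h\ge1$, there is a cubic linearly coupled grid family with $k=1$, $\Sigma=\{0,1\}$ and $n_d=3M$ such that $\rho\le M(\log_2M+3)$, while every quadratization of period one has density at least $M^2/8$. In particular, $\rho_{\rm ag}\ge M^2/8$.*

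*Proof.* The dependent variables are $z$, $a_1,\dots,a_M$ and $r_1,\dots,r_{2M-1}$, with
$$\dot z_i=a_{i,1}r_{i,1}^2,\qquad \dot a_{i,l}=(a_{i,1}+\dots+a_{i,M})^2,\qquad
\dot r_{i,v}=\begin{cases}r_{i,2v}\,r_{i,2v+1},&v<M,\\ a_{i,1}\,r_{i+1,v+1},&M\le v<2M-1,\\ a_{i,1}^2,&v=2M-1.\end{cases}$$

*Upper bound.* Put $v(i)=M+(i\bmod M)$ and $B_i=\{\lfloor v(i)/2^s\rfloor:0\le s\le h\}$. For all $i,l,l'$, take the monomials

1. $a_{i,l}\,r_{i,v}$ with $v\in B_i$;
2. $a_{i,l}\,r_{i+1,v(i+1)}$;
3. $a_{i,l}\,a_{i,l'}$, provided that $v(i)=2M-1$.

Since $1\in B_i$, the only cubic right-hand side factors as $(a_{i,1}r_{i,1})\,r_{i,1}$. Differentiating $a_{i,l}$ in a listed monomial $a_{i,l}y$ gives terms $a_{i,l'}\cdot(a_{i,l''}y)$, and $a_{i,l''}y$ is listed. For $v\in B_i$ with $v<M$, the term $a_{i,l}r_{i,2v}r_{i,2v+1}$ factors because $2v$ or $2v+1$ lies in $B_i$. Finally, differentiating a factor $r_{j,v(j)}$ gives $a_{i,l}\cdot\dot r_{j,v(j)}$, and $\dot r_{j,v(j)}$ is of type 2 or 3. So we have a quadratization of period $M$. Its density is
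$$M(h+1)+M+(M+1)/2\le M(h+3).$$

*Lower bound.* Let $S$ have period one. All coefficients are positive, so no cancellation occurs in derivatives. The equation for $z$ forces $S$ to contain a monomial free of $z$.

Give $r_{i,v}$ weight $3^{2M-v}$ and $a_{i,l}$ weight $0$, and take a $z$-free element of $S$ of least total weight. If it contained some $r_{i,v}$, differentiating that factor would give a term of smaller weight and degree at least three. That term has a factor in $S$, a contradiction. So $S$ contains monomials in the variables $a_{i,l}$ alone.

Let $\mathcal E\neq\emptyset$ be the set of their images under $a_{i,l}\mapsto a_l$. The density of $S$ is at least $|\mathcal E|$. Suppose that $|\mathcal E|<M^2/8$, and let $g\geq2$ be the least degree in $\mathcal E$.

Take $m\in\mathcal E$ of degree $g$ and write $m=m'a_l$. For all $s,t$, the monomial $m'a_sa_t$ is a product of two elements of $\mathcal E\cup\{1,a_1,\dots,a_M\}$. Since $g+1<2g$, one factor has degree at most one, and the other factor $w$ lies in $\mathcal E$.

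Put $U=\{s: m'a_s\notin\mathcal E\}$. If $s,t\in U$, then $w$ equals $m'a_sa_t$ or $m'a_sa_t/a_u$ with $u\notin\{s,t\}$. In both cases $w/\gcd(w,m')=a_sa_t$, so $w$ determines $\{s,t\}$. Therefore $|\mathcal E|\ge|U|^2/2$, and so $|U|<M/2$.

Thus any variable factor of a degree-$g$ element of $\mathcal E$ can be replaced in more than $M/2$ ways without leaving $\mathcal E$. Write $m=m''a_la_{l'}$ and replace the last two factors in turn. This gives more than $M^2/4$ ordered pairs $(s,t)$ with $m''a_sa_t\in\mathcal E$. Hence $|\mathcal E|>M^2/8$, a contradiction. ∎

## 4. Optimal quadratization in one space dimension

In this section $k=1$, and intervals are intervals of integers. The next theorem shows that a periodic rule, unlike a uniform one, always comes within an additive constant of the optimum.

**Theorem 4.1.** *Let $\mathcal F$ be any grid family with $k=1$.*

1. *There is a $K$ such that, for every $n$, every element of every optimal quadratization of $\mathcal F^{[n]}$ has degree at most $K$ and is supported in $K$ consecutive nodes.*
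2. *Some periodic quadratization has density $\rho$. In particular, $\rho$ is rational.*
3. *There are $P\ge1$ and $n_0$ such that $q(n+P)=q(n)+\rho P$ for all $n\ge n_0$.*
4. *If the coefficients are rational numbers, or rational functions over $\mathbb Q$ of symbolic parameters, then $K$, $\rho$, $P$, $n_0$ and a periodic quadratization of density $\rho$ can be computed from $\mathcal F$.*

The idea behind part 1 is as follows. Small variables already cost almost $\rho$ per node everywhere. A very large variable is needed only at the end of a long sequence of derivatives, and these add a fixed cost per node wherever it occurs. Since $q(n)\le\rho n$, there is no room for this extra cost over a long distance.

### 4.1. Optimal variables have bounded size

Let $\Sigma\subset[-b,b]$, let $d\ge1$ bound $\deg\mathbf p$, and put $\beta=b+d$. For a nonconstant monomial $m$, define its *shadow* and its *size* by
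$$I(m)=[\min\operatorname{supp}m-\deg m,\ \max\operatorname{supp}m+\deg m],\qquad \|m\|=|I(m)|.$$
We say that $m$ is *anchored* at $\min\operatorname{supp}m$. A state has size 3, and only finitely many monomials have a given shadow.

A *child* of $m$ is a nonconstant divisor of a term of $\dot m$. Every child $m'$ satisfies
$$I(m')\subset I(m)+[-\beta,\beta],\qquad \|m'\|\le\|m\|+2\beta. \tag{4.1}$$
A *chain* in a quadratization $S$ is a sequence $m_0,\dots,m_r$ of distinct monomials in which $m_0$ is a state and each later entry is an element of $S$ and a child of the preceding entry. By Definition 2.2, the elements of $S$ that end a chain form a quadratization. Hence every element of an optimal quadratization ends a chain.

Put $\varepsilon=1/(12\beta)$, and choose $N$ with
$$q(N)\ge(\rho-\varepsilon)N. \tag{4.2}$$
Set $\sigma=q(N)+2$ and $\lambda=4\beta\sigma$. Call $m$ *small* if $\|m\|\le2\beta\sigma$, *large* otherwise, and *huge* if $\|m\|>\lambda$.

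Fix $n$ and an optimal quadratization $S$ of $\mathcal F^{[n]}$. Let $\nu(J)$ be the number of elements of $S$ anchored in $J$. A node of $[1,n]$ is *clear* if it lies in the shadow of no huge element of $S$. A *gap* is an interval $[u,v)$ such that $u$ is clear or equals $1$, $v$ is clear or equals $n+1$, and no node strictly between them is clear.

**Lemma 4.2.** *Every gap $J$ satisfies $\nu(J)\ge(\rho+\varepsilon)|J|-3\sigma$.*

*Proof.* We count small and large elements separately.

*Small elements.* Every quadratization on $N$ consecutive nodes has at least $q(N)$ small elements. This is immediate if all its chain ends are small. Otherwise some chain ends at a large element. By (4.1), $\|m_j\|\le3+2\beta j\le2\beta\sigma$ for $j\le q(N)$, so this chain contains the small elements $m_1,\dots,m_{q(N)}$.

Apply this to the restrictions of $S$ to $\lfloor|J|/N\rfloor$ disjoint blocks in $J$. By (4.2), at least $(\rho-\varepsilon)|J|-\sigma$ small elements are anchored in $J$.

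*Large elements.* Let each large element of $S$ give charge $1$ to each of the $\beta$ leftmost and $\beta$ rightmost nodes of its shadow. If it is not huge, let it also give $1/\sigma$ to every node of its shadow. Each element gives at most $2\beta+\lambda/\sigma=6\beta$ in total.

We claim that every node $i\in[1,n]$ that is not clear receives at least $1$. Take a chain $m_0,\dots,m_r$ with $m_r$ huge and $i\in I(m_r)$. Let $j$ be the last index for which $m_j$ is small or $i\notin I(m_j)$. Then $j<r$, and $m_{j+1},\dots,m_r$ are large and have $i$ in their shadows.

- If $i\notin I(m_j)$, then by (4.1) the node $i$ is among the $\beta$ outermost nodes on one side of $I(m_{j+1})$. It receives $1$ from $m_{j+1}$.
- If $m_j$ is small, then by (4.1) we have $r>j+\sigma$, and none of $m_{j+1},\dots,m_{j+\sigma}$ is huge. Each gives $1/\sigma$ to $i$.

Now write $J=[u,v)$ and consider the nodes $i$ with $u+\lambda\le i\le v-\lambda$. None is clear. Any element that charges such a node is anchored in $J$. Indeed, if it is not huge, its shadow lies in $(u,v)$. If it is huge, its shadow contains no clear node and its anchor lies in $[1,n]$.

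So at least $(|J|-2\lambda)/(6\beta)=2\varepsilon|J|-4\sigma/3$ large elements are anchored in $J$. Adding the two counts proves the lemma. ∎

Put $R=\lambda+\beta$. The *type* of a node $i$ consists of the set $[1,n]\cap[i-R,i+R]$ and the set of elements of $S$ with shadow in $[i-R,i+R]$, both translated by $-i$. The number of possible types has a bound $Q$ that is computable from $R$ and $n_d$. A *loop* is an interval $[u,v)$ such that $u<v$ are clear nodes of the same type.

**Lemma 4.3.** *Every loop $J$ satisfies $\nu(J)\ge\rho|J|$.*

*Proof.* Let $J=[u,v)$ and $P=v-u$. Equality of types forces $W=[u-R,v+R]$ to lie in $[1,n]$. Let $S^*$ consist of all translates, by multiples of $P$, of the elements of $S$ anchored in $J$.

First, every $w\in S$ with $I(w)\subset W$ belongs to $S^*$. Suppose that $w$ is anchored at or beyond $v$. Its shadow either lies to the right of $v$, or contains the clear node $v$ and so has at most $\lambda$ nodes. In both cases $I(w)\subset[v-R,v+R]$. By equality of types, the translate of $w$ by $-P$ lies in $S$. Its shadow lies in $W$ and its anchor is at least $u$. Repeating this step brings the anchor into $J$. If $w$ is anchored before $u$, the same argument applies with translation by $+P$.

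Next, let $m$ be a state or an element of $S$, anchored in $J$. Since $u$ and $v$ are clear, $I(m)\subset[u-\lambda,v+\lambda]$. By (4.1), all children of $m$ have shadows in $W$. Thus every term of $\dot m$ is supported in $[1,n]$, so it is a product of two elements of $\bar S$. These lie in $\overline{S^*}$ by the preceding paragraph.

By translation invariance, $S^*$ is a periodic quadratization. Its density is $\nu(J)/P$, which is at least $\rho$ by Proposition 2.5. ∎

*Proof of Theorem 4.1, part 1.* Let $J_0$ be any gap. We partition each of the two remaining parts $[s,t)$ of $[1,n]$ into loops and gaps as follows. Start at $s$. If the current node is clear, jump to the last clear node of the same type that is at most $t$. Then, unless $t$ has been reached, step to the next node that is clear or equals $t$, and repeat. Jumps cover loops and steps cover gaps. No type is met again after its jump, so each part contains at most $Q+1$ gaps.

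Proposition 2.5 and Lemmas 4.2 and 4.3 now give
$$\rho n\ \ge\ |S|\ \ge\ \rho n+\varepsilon|J_0|-3\sigma(2Q+3).$$
Hence every gap has at most $g=36\beta\sigma(2Q+3)$ nodes.

If $m\in S$ is huge, then $I(m)\cap[1,n]$ lies in a gap. For $n>g$, the shadow therefore leaves $[1,n]$ on at most one side, and by at most $\deg m<\|m\|/2$ nodes. So $\|m\|\le2g$. For $n\le g$, a chain has at most $q(g)$ steps, so every element has size at most $3+2\beta q(g)$. In all cases, the elements of $S$ have size at most
$$K=\max\{\lambda,\ 2g,\ 3+2\beta q(g)\}. \tag{4.3}$$
∎

### 4.2. Periodicity

*Proof of Theorem 4.1, parts 2 and 3.* Encode a set $S$ of monomials of size at most $K$ by the sequence $(A_i)$, where $A_i$ is the set of elements anchored at $i$, translated by $-i$. The letters $A_i$ come from a finite alphabet. Put $r=K+\beta$. The conditions of Definition 2.2 for the monomials anchored at $i$ involve only the nodes in $[i-r,i+r]$ and the letters $A_{i-r},\dots,A_{i+r}$.

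Define a finite directed graph $\Gamma$ whose vertices are the words of length $2r$. A word of length $2r+1$ gives an edge from its prefix to its suffix if its middle position satisfies these conditions with $\Lambda=\mathbb Z$. The weight of the edge is the cardinality of the middle letter.

For $n\ge2r$, a word $A_1\cdots A_n$ encodes a quadratization of $\mathcal F^{[n]}$ exactly when it traces a walk from a set $V_{\rm in}$ of vertices to a set $V_{\rm out}$. These sets express the conditions on the first and last $r$ nodes, including that supports lie in $[1,n]$, and they do not depend on $n$. The order is the weight of the walk plus the cardinalities of the first and last $r$ letters. By (4.3), the least such order is $q(n)$.

Every cycle of $\Gamma$ encodes a periodic quadratization whose density is the mean weight of the cycle. So the least mean weight $\mu$ of a simple cycle satisfies $\mu\ge\rho$. Let $C$ be the number of vertices. A walk with $s$ edges splits into simple cycles and a path with fewer than $C$ edges, so its weight is at least $\mu(s-C)$. Hence $q(n)\ge\mu n-O(1)$, and $\mu=\rho$. This proves part 2.

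Subtract $\rho$ from every edge weight. Every walk now has weight at least $-\rho C$. A walk encoding an optimal quadratization has weight at most $2r\rho$, because $q(n)\le\rho n$. So each of its initial segments has weight between $-\rho C$ and $\rho(C+2r)$. Since $\rho$ is rational, only finitely many such values occur.

Record this running weight in the vertices, which gives another finite graph. For each of the finitely many possible values of $c$, consider the set of $n$ for which a walk in this graph encodes a quadratization of order $\rho n+c$. Up to a shift by $2r$, it is a finite union of sets of lengths of walks between two given vertices. Such sets are eventually periodic, because the Boolean powers of the adjacency matrix eventually repeat. Therefore $q(n)-\rho n$ is eventually periodic, which proves part 3. ∎

### 4.3. An algorithm with an optimality guarantee

The constant $K$ depends on an integer $N$ satisfying (4.2), which involves the unknown $\rho$. Part 2 lets us find such an $N$ by search.

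**Algorithm 4.4 (Optimal periodic quadratization).**

**Input.** A grid family with $k=1$ and coefficients as in Theorem 4.1, part 4.

**Output.** The number $\rho$ and a periodic quadratization of density $\rho$.

- **(Step 1)** Enumerate the pairs consisting of an integer $N\geq1$ and a periodic quadratization, of density $\delta$ say. Compute $q(N)$ by QBee [5], and stop when $q(N)\ge(\delta-\varepsilon)N$.
- **(Step 2)** Compute $K$ from (4.3) and build $\Gamma$.
- **(Step 3)** Find a cycle of least mean weight in $\Gamma$, for instance by [11]. Return its mean weight and the quadratization it encodes.

*Proof of Theorem 4.1, part 4.* Whether finitely many orbits form a quadratization is a finite check, so the enumeration in Step 1 is effective. It stops by part 2 and Proposition 2.5. Since $\delta\ge\rho$, the resulting $N$ satisfies (4.2). The remaining steps are correct by Section 4.2, and the Boolean matrix powers used there yield $P$ and $n_0$. ∎

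For a fixed family, dynamic programming on $\Gamma$ also produces an exactly optimal quadratization of $\mathcal F^{[n]}$ in $O(n)$ arithmetic operations. The constants are enormous, and we do not claim that the algorithm is practical.

### 4.4. Other boundary conditions

For linearly coupled families, periodic or homogeneous Neumann conditions change only the corners of the matrices. This does not affect $\rho$.

**Proposition 4.5.** *Let $\mathcal F$ be linearly coupled with $k=1$. Fix $b_0$, and let $Z$ consist of the first and last $b_0$ nodes of $[1,n]$. Change the entries $(\mathbf D_j)_{ii'}$ with $i,i'\in Z$ arbitrarily. The optimal order of the resulting system is $\rho n+O(1)$, where the constant depends only on $\mathcal F$ and $b_0$.*

*Proof.* We may assume that $n$ is large. Restriction to $[1,n]\setminus Z$ gives the lower bound $q(n-2b_0)=\rho n-O(1)$.

For the upper bound, let $S$ be optimal for $\mathcal F^{[n]}$. Enlarge $K$ so that it exceeds $b$ and all $\deg\mathbf p_j$. Let $Z_1$ consist of the first and last $b_0+K$ nodes, and let $Z_2$ consist of the next $b$ nodes at each end. Let $\mathcal U$ be the set of monomials $w\prod_{i\in Z_2}s_i$, where $w$ is supported in $Z_1$ and has degree at most $K$, and $s_i\in\bar S$ is supported in $\{i\}$. The size of $\mathcal U$ is bounded independently of $n$. We show that adding $\mathcal U$ to $S$ quadratizes the changed system.

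An element of $\bar S$ whose support avoids $Z$ has the same derivative as before. Any other element of $\bar S$ lies in $\mathcal U$. So consider $m=w\prod s_i\in\mathcal U$.

Differentiating a factor $x$ of $w$ gives $m/x\in\mathcal U$ times a term of $\dot x$. That term has at most one variable factor outside $Z_1$, located in $Z_2$, so it also lies in $\mathcal U$.

A term of $\dot s_i$ equals $s's''$ with $s',s''\in\bar S$. By linear coupling, it has at most one variable factor outside node $i$. Hence one of the two factors, say $s'$, is supported in $\{i\}$. The corresponding term of $\dot m$ is the product of $ms'/s_i\in\mathcal U$ and $s''$. ∎

## 5. Optimal quadratization in two space dimensions

In one dimension, Algorithm 4.4 decides whether a given dimension-agnostic quadratization has density $\rho$. Both this and periodicity fail on the square grid.

**Theorem 5.1.** *Consider cubic linearly coupled grid families with $k=2$ and integer coefficients.*

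1. *There is such a family, with the five-point stencil, for which every periodic quadratization has density greater than $\rho$.*
2. *No algorithm decides, given such a family with $\Sigma=[-2,2]^2$ and a dimension-agnostic quadratization of it, whether that quadratization has density $\rho$.*

### 5.1. Encoding periodic graphs

Let $G$ be a simple graph on $\mathbb Z^2\times V$, with $V$ finite, whose edges form finitely many orbits under translation. List each orbit once as a triple $(u,v,e)$, meaning that $(i,u)$ is joined to $(i+e,v)$ for all $i$. Let $E$ be the set of triples with $e\ne0$. Let $\alpha_n$ be the largest size of an independent set in $[1,n]^2\times V$.

We define a family $\mathcal F_G$. Its dependent variables are $z$, $h$, one $y_v$ for each $v\in V$, and three separate variables $a,b,c$ for each triple in $E$. All except $z$ have zero derivative. A triple with $e=0$ contributes $h_iy_{i,u}y_{i,v}$ to $\dot z_i$, and a triple in $E$ contributes
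$$h_iy_{i,u}a_i+h_ia_ib_{i+e}+h_ib_ia_{i-e}+h_ib_ic_i+h_ic_iy_{i,v}. \tag{5.1}$$
This family is cubic and linearly coupled.

**Lemma 5.2.** *The limit $\alpha=\lim\alpha_n/n^2$ exists, and $\mathcal F_G$ has $\rho=|V|+2|E|-\alpha$. If some periodic quadratization has density $\rho$, then $G$ has a periodic independent set with $\alpha$ vertices per node on average.*

*Proof.* Identify $(i,v)$ with $h_iy_{i,v}$. Form a graph $G'$ by replacing each edge with $e\neq0$ by the path
$$h_iy_{i,u},\quad h_ia_i,\quad a_ib_{i+e},\quad h_{i+e}b_{i+e},\quad h_{i+e}c_{i+e},\quad h_{i+e}y_{i+e,v}.$$
The terms of the $\dot z_i$ are exactly the least common multiples of adjacent vertices of $G'$. All vertices have zero derivative, so every vertex cover of $G'$ is a quadratization.

Conversely, a divisor of degree at least two of such a term is either one of its two vertices or divides no other term. In any quadratization, replace each divisor of the second kind by a vertex of its edge, and discard the monomials that divide no term. This gives a vertex cover that is no larger, and the choices can be made translation-invariant.

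On each inserted path, a cover needs at least two interior vertices. Two suffice if an end is in the cover. Otherwise three are needed, and they can be exchanged for two interior vertices and one end. So covers of $G'$ reduce to covers of $G$ plus two vertices per path.

Covers of $G$ are the complements of independent sets. Paths crossing the boundary of the box contribute $O(n)$, so
$$q(n)=(|V|+2|E|)n^2-\alpha_n+O(n).$$
All the replacements preserve periodicity, which gives the last claim. ∎

### 5.2. Aperiodicity and undecidability

*Proof of Theorem 5.1, part 1.* Wang tiles are unit squares with colored edges, placed by translation so that adjacent colors match. By Berger's theorem [3], some finite set $V$ of Wang tiles tiles the plane but has no periodic tiling. Join distinct tiles at the same node, and join mismatched tiles at adjacent nodes. Then $\alpha=1$. A periodic independent set with one vertex per node would be a periodic tiling, so Lemma 5.2 proves the claim. ∎

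*Proof of Theorem 5.1, part 2.* We reduce from the halting problem. Take a Turing machine that starts, in a non-halting state, at the left end of an empty one-sided tape and never moves off that end.

*A local rule.* A *configuration* assigns a symbol to each cell of $\mathbb Z^2$. A symbol is either blank, or consists of a tape letter, possibly a head with its state, optional marks L and R, and a flag that is on or off. *Row $t$* is the word describing the first $t+1$ tape cells after $t$ steps. Only its first symbol is marked L, only its last is marked R, and its flags are on exactly when the state is halting. The single symbol of row 0 is the *seed*.

The rule holds at every blank cell. At a nonblank cell it makes three requirements.

- Unless the cell is marked R, its right neighbor is nonblank and has the same flag.
- If the cell carries the head, its flag is on exactly when the state is halting.
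- If the flag is off, the cell above holds the symbol prescribed by one step of the machine, with either flag. This symbol inherits the mark L and is not marked R. If the cell is marked R, the cell above and to the right must also hold a new empty tape cell, with either flag. It is marked R only, and carries the head if the head moves there.

In the third requirement, a neighbor beyond a mark is read as empty tape, and the rule fails if no step is defined. Whether the rule holds depends only on the $3\times3$ block around the cell. Give a block the *score* 2, plus 1 if its center is the seed, minus 1 if the rule fails at its center.

*The graph.* Let $V$ contain as many copies of each block as its score. Join two vertices of $\mathbb Z^2\times V$ if their blocks, centered at their nodes, disagree in some cell. The blocks of an independent set extend to a configuration, and the vertices that agree with a configuration are independent. Hence $\alpha_n$ is the largest total score on $[1,n]^2$. The blank configuration shows that $\alpha\ge2$.

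If the machine halts at time $t$, stack rows $0,\dots,t$ with their left ends aligned, and surround this triangle by blanks. The rule holds everywhere. Repeating the triangle periodically gives $\alpha>2$.

Suppose that the machine does not halt, and fix a configuration. Call an occurrence of some row $t$, with flags ignored, a *correct row*. A correct row is recovered from any of its cells by moving left to the first L and right to the first R. So distinct correct rows are disjoint. If the rule holds throughout a correct row $t$, its flags are off, and a correct row $t+1$ lies directly above it.

Fix $s\geq1$ and follow the rows above each seed. Either the rule fails in one of the correct rows $0,\dots,s$ that we reach, or all these rows are correct and occupy more than $s^2/2$ cells. Different seeds give disjoint rows, since the position and length of a row determine the position of its seed. Therefore, in $[1,n]^2$, the number of seeds exceeds the number of failures by at most $2n^2/s^2+O_s(n)$. As $s$ is arbitrary, $\alpha=2$.

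*The quadratization.* Let $V_0\subset V$ consist of the two copies of the blank block. The set $\mathbb Z^2\times V_0$ is independent, so we can list every triple $(u,v,e)$ with $v\notin V_0$. Let $\mathbf w_1$ consist of $hy_v$ for all $v\notin V_0$, and of $ha$ and $hb$ for each triple in $E$. Let $\mathbf w_2$ be empty.

Whatever the coupling matrices are, each term of $\dot z_i$ is an entry of $\mathbf w_1(\mathbf x_i)$ times a state; see (5.1). These entries have zero derivative. So this is a dimension-agnostic quadratization, of density $|V|-2+2|E|$. By Lemma 5.2, this density equals $\rho$ exactly when $\alpha=2$, that is, when the machine does not halt. ∎

## 6. Conclusions and outlook

We compared dimension-agnostic quadratizations with optimal monomial quadratizations on uniform grids. For linear coupling and a fixed stencil, using the same variables at every node can nearly square the lifted dimension per node, and up to a constant it can do no worse. In one space dimension, periodic rules remove this loss and can be computed. In two dimensions they need not attain the optimum. Moreover, although the validity of a dimension-agnostic quadratization has a finite test [4, Section 4], its asymptotic optimality has none.

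Several problems remain open. First, the bound (4.3) is very large. A realistic bound, even for reaction–diffusion systems only, would be a step toward implementing Algorithm 4.4. Second, we do not know whether periodic quadratizations come arbitrarily close to $\rho$ when $k\ge2$. If they do, then $\rho$ can be computed to any precision. Third, polynomial new variables can be fewer than monomial ones [1]. Our arguments rest on the restriction property and do not cover them. Finally, it would be useful to know whether the savings from periodic rules can be kept when the lifted system must also preserve dissipative equilibria, as in [7].
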